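# On record length in the identification of Boolean control networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple-sample framework of Wang, Feng and Cheng, a Boolean control network (BCN) with $N=2^n$ states is identified by dividing each sample into $r$ portions and driving each portion with its own input sequence. We determine how long the input-output records must be when the data are complete and carry no frequencies. For at least two input nodes and $2\le r\le N$, three results are proved: (1) among the BCNs that are identifiable with $r$ portions, the worst-case record length is $2^{N-r+O(n)}$; (2) if the BCN is known in advance to be O1-observable, it is $2^{\max(N-2r,0)+O(n)}$; (3) for $r\le N-cn$, with $c$ an absolute constant, the bound in (1) is attained by an O1-observable BCN for which $r+1$ portions and records of length $2N$ suffice. The upper bounds rest on a covering theorem of Brace and Daykin, and the lower bounds on an explicit construction.

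## 1. Introduction

Boolean networks were introduced by Kauffman [9] as models of gene regulation. Adding external inputs gives a Boolean control network (BCN), which the semi-tensor product describes by two structure matrices [3]. The identification problem asks for these matrices when only inputs and outputs are visible.

Cheng and Zhao [4] studied identification from one trajectory, and Wu et al. [15] considered inputs chosen online. Disarò and Valcher [7] characterized the data that identify a BCN whose states are measured. Wang, Feng and Cheng [14] proposed a framework modelled on laboratory practice. Many samples with unknown initial states are collected, and each is divided into $r$ portions that are tested separately. They proved that sufficient data of this kind identify every O1-observable BCN, controllable or not. With $N=2^n$ states and $m$ input nodes, their algorithm needs only short records, but it uses $(2^m+1)N(N-1)/2$ portions of each sample.

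A sample cannot be divided indefinitely, so one would like to use fewer portions and observe each for longer. This paper asks how much longer.

The closest earlier results come from automata theory. Experiments on several copies of a machine go back to Moore [10], whose bound gives length $2N$ when the number of copies is unrestricted. Indistinguishability under multiple experiments is also the subject of a note by Grunskii [8], the text of which was not available to us. For any $r$, the usual subset construction gives length $N2^N$. For one copy, comparing the possible records of two systems is closely related to the PSPACE-complete problems studied by Cai and Frongillo [2]. Panteleev [11], building on work of Sokolovskii, showed that a single sequence separating a given set of states can require length $2^{N-o(N)}$. We know of no earlier result that determines how the length depends on $r$.

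We assume complete data without frequencies, $m\ge2$ and $2\le r\le N$. The contributions are the following.

(1) Every BCN that is identifiable with $r$ portions is identifiable from records of length $N(r+2)2^{N-r}$, and some require length $2^{N-r-O(n)}$. Up to an overall factor polynomial in $N$, each extra portion therefore halves the worst-case length.

(2) If O1-observability is known in advance, the worst-case length is $2^{\max(N-2r,0)+O(n)}$. This knowledge is worth as much as doubling the number of portions.

(3) When the exponent exceeds a constant multiple of $n$, each lower bound is attained by an O1-observable BCN that consists of a controllable subnetwork and one further state. With one more portion, the same BCN is identifiable from records of length $2N$.

The lower bounds concern the information in the data, so no choice of algorithm avoids them.

Section 2 fixes the notation and states the problem. Section 3 proves the bounds and ends with an example, remarks and a comparison table. Section 4 concludes. An auxiliary counter is constructed in Appendix A.

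## 2. Preliminaries

### 2.1. Algebraic form

We use the following notation.

- $\delta_k^i$ is the $i$th column of $I_k$, and $\delta_k[i_1\ \cdots\ i_s]$ is the matrix with columns $\delta_k^{i_1},\dots,\delta_k^{i_s}$.
- $\mathbb Z_k$ is the set of residues modulo $k$. Logarithms have base 2.
- A *word* $v$ is a finite input sequence, possibly empty, and $|v|$ is its length.

A BCN $\Sigma$ with $n\ge1$ state nodes, $m$ input nodes and $l\ge1$ output nodes has the algebraic form [3]
$$x(t+1)=Fu(t)x(t),\qquad y(t)=Hx(t).$$
It has $N=2^n$ states, $2^m$ input values and $2^l$ output values. Every transition table and output table on these sets defines a BCN. Networks that are compared always have the same $n,m,l$. They are *equivalent* if they differ by a permutation of the states.

Write $xv$ for the state reached from $x$ under the word $v$, and $Y(x,v)$ for the sequence of $|v|+1$ outputs along the way. Two states, possibly of different networks, *agree on* $v$ if their output sequences under $v$ coincide. They are *indistinguishable* if they agree on every word. A BCN is *O1-observable* if its states are pairwise distinguishable, and *controllable* if every state is reachable from every other.

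**Lemma 2.1** (Moore [10]).

(a) Two states that agree on all words of length at most $2N$ are indistinguishable.

(b) If $\Sigma$ is O1-observable and each of its states is indistinguishable from a state of $\Sigma'$, then $\Sigma$ and $\Sigma'$ are equivalent.

For (b), the correspondence is injective and hence bijective. Each state thus has a unique indistinguishable partner, so the correspondence preserves transitions and outputs.

**Lemma 2.2** (Brace and Daykin [1]). Let $|Z|>k\ge2$, and let $\mathcal F$ be a family of subsets of $Z$ whose union is $Z$. If no $k$ members of $\mathcal F$ have union $Z$, then $|\mathcal F|\le(k+2)2^{|Z|-k-1}$.

### 2.2. Problem statement

A *record* is a pair $(v,Y)$ consisting of a word and an output sequence. Its length is $|v|$. A sample in state $x$, divided into $r$ portions, yields a group of $r$ records, all generated from $x$. The set of possible groups with records of length at most $L$ is
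$$\mathcal D_{r,L}(\Sigma)=\Big\{\big(v_i,Y(x,v_i)\big)_{i=1}^r:\ x\text{ a state of }\Sigma,\ |v_1|,\dots,|v_r|\le L\Big\}.$$
We allow $L=\infty$, meaning all finite lengths. Words may be repeated, so this set also determines the groups with fewer than $r$ records.

**Assumption 1.** The numbers $n,m,l$ are known, and the available data are the set $\mathcal D_{r,L}(\Sigma)$.

This formalizes Case 4 and the sufficient-data assumption of [14] when the number of portions and the record length are limited. Everything that can be observed is observed. Nothing is known about how many samples are in each state.

**Definition 2.3.** A BCN $\Sigma$ is *$(r,L)$-identifiable* if every $\Sigma'$ with $\mathcal D_{r,L}(\Sigma')=\mathcal D_{r,L}(\Sigma)$ is equivalent to $\Sigma$. It is *identifiable with $r$ portions* if it is $(r,\infty)$-identifiable.

Let $T(n,r)$ be the least positive integer $L$ such that every BCN identifiable with $r$ portions is $(r,L)$-identifiable. Define $T_{\rm obs}(n,r)$ in the same way, with both $\Sigma$ and $\Sigma'$ restricted to O1-observable networks throughout. The dependence on $m$ and $l$ is suppressed.

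The problem is to determine $T$ and $T_{\rm obs}$.

## 3. Record length for identification of BCNs

### 3.1. Upper bounds

The *fiber* of a record in $\Sigma'$ is the set, possibly empty, of states of $\Sigma'$ that generate it. Let $b_L(\Sigma')$ be the number of distinct fibers of records of length at most $L$. If short records have few fibers, long records add nothing.

**Lemma 3.1.** Suppose that $N\,b_L(\Sigma')\le L$ and $\mathcal D_{r,L}(\Sigma)\subseteq\mathcal D_{r,L}(\Sigma')$. Then $\mathcal D_{r,\infty}(\Sigma)\subseteq\mathcal D_{r,\infty}(\Sigma')$.

*Proof.* For a state $x$ of $\Sigma$, let $A(x,v)$ be the set of states of $\Sigma'$ that agree with $x$ on $v$. This set is a fiber, and
$$A(x,uv)=\{q\in A(x,u):\ qu\in A(xu,v)\}.\tag{1}$$

Fix $x$, and let $v$ be a shortest word giving a prescribed value of $A(x,v)$. Suppose $|v|>L$. To each of the $L+1$ factorizations $v=uw$ with $|w|\le L$, attach the pair $(xu,A(xu,w))$. There are at most $Nb_L(\Sigma')\le L$ possible pairs. Hence $v=uu'w$, where $u'$ is nonempty and
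$$xu=xuu',\qquad A(xu,u'w)=A(xu,w).$$
By (1), $A(x,uw)=A(x,v)$, which contradicts minimality.

Thus any words $v_1,\dots,v_r$ can be replaced by words of length at most $L$ without changing the sets $A(x,v_i)$. By hypothesis these sets have a common element. That state generates the same group of records as $x$ under the original words. ∎

The trivial estimate $b_L\le2^N$ gives the length $N2^N$. To improve it, observe that a state which escapes $r$ records must be imitated by many other states, and that records can split these imitators in only a few ways.

Fix $L\ge2N$. For $k\ge0$, call a state $x$ *$k$-hidden* in a nonempty set $Z$ of states if both of the following hold:

- $x$ is distinguishable from every state of $Z$;
- for any $k$ words of length at most $L$, some state of $Z$ agrees with $x$ on all of them.

**Lemma 3.2.** Let $Z$ be a set of states of $\Sigma'$ in which some state $x$ is $k$-hidden. Then the fibers of records of length at most $L$ have at most $(k+2)2^{|Z|-k}$ distinct intersections with $Z$.

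*Proof.* For $k\le2$ the bound is at least $2^{|Z|}$, so let $k\ge3$. Let $K(v)$ be the set of states of $Z$ that disagree with $x$ on $v$. Let $\mathcal F$ consist of all subsets of the sets $K(v)$ with $|v|\le L$.

By Lemma 2.1(a), $\mathcal F$ contains every singleton of $Z$. Since $x$ is $k$-hidden, $Z$ is not a union of $k$ or fewer members of $\mathcal F$. In particular $|Z|>k$, and Lemma 2.2 applies.

The fiber of $(v,Y)$ meets $Z$ in $Z\setminus K(v)$ if $Y=Y(x,v)$, and in a subset of $K(v)$ otherwise. So there are at most $2|\mathcal F|\le(k+2)2^{|Z|-k}$ intersections. ∎

**Theorem 3.3.** Let $m\ge1$, and suppose that $\mathcal D_{r,L}(\Sigma)=\mathcal D_{r,L}(\Sigma')$. Then $\mathcal D_{r,\infty}(\Sigma)=\mathcal D_{r,\infty}(\Sigma')$ in each of the following cases.

(a) $1\le r\le N$ and $L=N(r+2)2^{N-r}$.

(b) Both networks are O1-observable, $r\ge2$, and $L=16Nr^2\,2^{\max(N-2r,0)}$.

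*Proof.* In both cases $L\ge2N$. By symmetry it suffices to prove $\mathcal D_{r,\infty}(\Sigma)\subseteq\mathcal D_{r,\infty}(\Sigma')$. Let $X$ and $X'$ be the state sets of $\Sigma$ and $\Sigma'$. The inclusion is clear if every state of $X$ is indistinguishable from a state of $X'$. So assume that some $x_1\in X$ is distinguishable from all states of $X'$. Equality of the data makes $x_1$ $r$-hidden in $X'$.

(a) Lemma 3.2 gives $b_L(\Sigma')\le(r+2)2^{N-r}$, and Lemma 3.1 applies.

(b) Regard indistinguishable states as the same element. By observability, $X$ and $X'$ are still sets of $N$ elements. We first find a state $x_2\ne x_1$ and a set $Z\subseteq X'$ in which both $x_1$ and $x_2$ are $(r-1)$-hidden.

If $X\setminus X'$ has a second element $x_2$, take $Z=X'$.

Otherwise $X\setminus X'=\{x_1\}$, and $X'\setminus X$ has exactly one element $x_2$. Take $Z=X\cap X'$. Given $r-1$ words of length at most $L$, add a word of length at most $2N$ on which $x_1$ and $x_2$ disagree. Some state of $X'$ agrees with $x_1$ on all $r$ words. It is not $x_2$, so it lies in $Z$. The same argument, with the networks exchanged, applies to $x_2$.

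In either case, choose a word $v_0$ of length at most $2N$ on which $x_1$ and $x_2$ disagree. Let $Z_i$ be the set of states of $Z$ that agree with $x_i$ on $v_0$. The sets $Z_1$ and $Z_2$ are disjoint. Adding $v_0$ to any $r-2$ words shows that $x_i$ is $(r-2)$-hidden in $Z_i$.

A fiber is determined by its intersections with $Z_1$, with $Z_2$ and with the rest of $X'$. By Lemma 3.2,
$$b_L(\Sigma')\le r2^{|Z_1|-r+2}\cdot r2^{|Z_2|-r+2}\cdot2^{N-|Z_1|-|Z_2|}=16r^2\,2^{N-2r}.$$
Lemma 3.1 applies again. ∎

### 3.2. Lower bounds

We build a network with a special state $x_*$ that is hard to detect. There are $r-1$ decoy states, and each must be told apart from $x_*$ by a portion of its own. The last portion must tell $x_*$ apart from all states of a set $S$ at once. It can do so only by running a counter through a full period.

The counter is described by the next lemma. Simulating counters on subsets of states is an established technique in the theory of synchronization [5, 6, 13]. We need a version with several side properties, and prove it in Appendix A.

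**Lemma 3.4.** There is a positive integer $c_0$ such that the following holds for every integer $t\ge2$, with $d=2t+c_0\log t$. There are a finite set $P$ on which two letters $a,b$ act, a state $z\in P$ fixed by both, a nonempty set $S=S_1\cup S_2\subseteq P\setminus\{z\}$, and a set $\Gamma\subseteq P$ satisfying (C1)–(C4) below. Here a *return word* for $S'\subseteq S$ is a nonempty word $u$ over $\{a,b\}$ with $S'u\subseteq S$.

- **(C1)** $|P|+|\Gamma|\le d$, and every state of $P$ is reachable from $\Gamma$.
- **(C2)** For distinct $q,q'\in P$, some word over $\{a,b\}$ sends exactly one of them into $S$.
- **(C3)** $S$ has a return word, and every return word for $S$ has length at least $4^t$.
- **(C4)** Each of $S_1$ and $S_2$ has a return word of length at most $d$.

Put $c=c_0+6$.

**Theorem 3.5.** Let $m\ge2$, $r\ge2$ and $\theta\in\{1,2\}$, and suppose that $E:=N-\theta r-cn\ge0$. Then there is an O1-observable BCN $\Sigma$ with the following properties.

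(i) All states are reachable from one state $x_*$, and the other $N-1$ states form a controllable subnetwork.

(ii) $\Sigma$ is identifiable with $r$ portions.

(iii) $\Sigma$ is $(r+1,2N)$-identifiable.

(iv) Some BCN $\Sigma'$ that is not equivalent to $\Sigma$ satisfies $\mathcal D_{r,2^E}(\Sigma')=\mathcal D_{r,2^E}(\Sigma)$. If $\theta=2$, then $\Sigma'$ is O1-observable as well.

*Proof.* **Step 1: Construction.** Apply Lemma 3.4 with $t=\lfloor E/2\rfloor+2$. Then $t\le N$, $4^t\ge2^E$ and $d\le E+4+c_0n\le N$. Put
$$k=N-r-(\theta-1)(r+1)-|P|.$$
By (C1), $k\ge(E+cn-1)-(d-|\Gamma|)\ge|\Gamma|+1$.

Name four input values $a,b,e,p$. Any further input values act as $p$ and are treated as $p$ below. Name two output values $0$ and $1$. Consider the following table, whose last two rows are present only when $\theta=2$.

| State | Output | Under $e$ | Under $p$ | Under $a$, $b$ |
|---|---|---|---|---|
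| $x_*$ | 0 | $x_*$ | $z$ | $z$ |
| $o_i$, $i\in\mathbb Z_{r-1}$ | 0 | $o_{i+1}$ | $w_k$ if $i=0$, else $z$ | $z$ |
| $q\in S$ | 0 | $q$ | $z$ | $qa$, $qb$ |
| $q\in P\setminus S$ | 0 | $w_k$ | $z$ | $qa$, $qb$ |
| $w_i$, $1\le i\le k$ | 1 | $w_{i-1}$ | $z$ | $g_i$ |
| $o'_i$, $i\in\mathbb Z_{r+1}$ | 1 | $o'_{i+1}$ | $w_k$ if $i=0$, else $z$ | $z$ |
| $x'_*$ | 1 | $x'_*$ | $z$ | $z$ |

Here $w_0$ means $o_0$. The list $g_1,\dots,g_k$ runs, with repetitions, through $\Gamma$ if $\theta=1$ and through $\Gamma\cup\{o'_0\}$ if $\theta=2$.

Let $C$ be the set of all listed states other than $x_*$ and $x'_*$. It has $N-1$ elements and is closed under all inputs. Let $\Sigma$ be the BCN on $C\cup\{x_*\}$. If $\theta=2$, let $\Sigma'$ be the BCN on $C\cup\{x'_*\}$. If $\theta=1$, let $\Sigma'$ consist of $C$ and one more state with the same output and successors as $z$.

**Step 2: Reachability and observability.** The letter $p$ sends every state to $z$ or $w_k$, and $ze=w_k$. From $w_k$, powers of $e$ reach all $w_i$ and all $o_i$. The states $w_i$ lead to all $g_i$, and hence to the rest of $C$. This proves (i).

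Next we check that all states in the table are pairwise distinguishable. For the states with output 1:

- Under $e^k$, the state $w_i$ first shows output 0 at time $i$, while $o'_i$ and $x'_*$ never do.
- Under $e^jp$, the state $o'_i$ ends with output 1 exactly when $i+j=0$ in $\mathbb Z_{r+1}$, while $x'_*$ ends with output 0.

For the states with output 0:

- The letter $e$ separates $P\setminus S$ from the others.
- Under $e^jp$, the state $o_i$ ends with output 1 exactly when $i+j=0$ in $\mathbb Z_{r-1}$, while $x_*$ and the states of $S$ end with output 0.
- If $u$ is a return word for $S$, then $ue$ ends with output 1 from $x_*$ and with output 0 from every state of $S$.
- Two states of $P$ are separated by a word from (C2) followed by $e$.

So $\Sigma$ is O1-observable, and so is $\Sigma'$ when $\theta=2$. No state of $\Sigma'$ is indistinguishable from $x_*$, so the two networks are not equivalent.

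**Step 3: Two types of words.** Write a word as $v=e^jv'$, where $v'$ does not begin with $e$. Say that $v$ has *type I* if $v'$ is empty or begins with $p$, and *type II* otherwise. We claim:

- **(I)** On a word of type I, all states of $S$, and all but at most one of the $o_i$, agree with $x_*$.
- **(II)** On a word $v$ of type II, all $o_i$ agree with $x_*$. If $|v|\le4^t$, some state of $S$ also does.

Under $e^j$, the states $x_*$, $o_i$ and $q\in S$ show only output 0. A following $p$ sends all of them to $z$, except for the $o_i$ with $i+j=0$. This proves (I). A following $a$ or $b$ sends $x_*$ and all $o_i$ to $z$, which proves the first part of (II).

For the second part, write $v=e^juv''$, where $u$ is nonempty, uses only $a$ and $b$, and is as long as possible. Under $e^ju$, the state $x_*$ moves to $z$ and each $q\in S$ moves to $qu$, with all outputs equal to 0. If $v''$ is empty or begins with $p$, every state of $S$ agrees with $x_*$ on $v$. Otherwise $v''$ begins with $e$ and $|u|<4^t$. By (C3), some $q\in S$ has $qu\notin S$. Then $e$ sends both $qu$ and $z$ to $w_k$, so $q$ agrees with $x_*$ on $v$.

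**Step 4: Short records do not suffice.** Take any $r$ words of length at most $4^t$. If at most $r-2$ of them have type I, some $o_i$ agrees with $x_*$ on all of them. Otherwise at most one has type II, and some state of $S$ agrees with $x_*$ on all of them. Hence every group in $\mathcal D_{r,4^t}(\Sigma)$ is generated by a state of $C$.

The same holds for $\Sigma'$. This is immediate when $\theta=1$. When $\theta=2$, the argument of Step 3 shows that any word separates $x'_*$ from at most one $o'_i$. There are $r+1$ such states, so one of them agrees with $x'_*$ on any given $r$ words.

Both networks contain $C$, so their data coincide up to length $4^t\ge2^E$. This proves (iv).

**Step 5: Identification.** Let $V_1=\{e^jp:1\le j\le r-1\}$. For (ii), let $V_2=\{eue\}$, where $u$ is a return word for $S$. For (iii), let $V_2=\{eu_1e,\,eu_2e\}$, where $u_1,u_2$ are the return words in (C4).

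Every word of $V_1\cup V_2$ begins with $e$, so it separates $x_*$ from $P\setminus S$, as well as from the states with output 1. The words of $V_1$ together separate $x_*$ from all $o_i$, and those of $V_2$ separate it from all of $S$. By Step 3, it follows that in $\Sigma$:

- a state that agrees with $x_*$ on $V_1$ lies in $\{x_*\}\cup S$, and so agrees with $x_*$ on every word of type I;
- a state that agrees with $x_*$ on $V_2$ is $x_*$ or some $o_i$, and so agrees with $x_*$ on every word of type II.

For (ii), put $\rho=r$ and $L=\max(2N,|u|+2)$. For (iii), put $\rho=r+1$ and $L=2N$. In both cases the words of $V_1\cup V_2$ have length at most $L$. Moreover $|V_1|+|V_2|\le\rho$, so each $V_i$ has fewer than $\rho$ words. Let $\widehat\Sigma$ be any BCN with $\mathcal D_{\rho,L}(\widehat\Sigma)=\mathcal D_{\rho,L}(\Sigma)$.

In $\Sigma$, only $o_0$ produces the outputs $(0,1)$ under $p$. Some state $\hat o$ of $\widehat\Sigma$ produces them too. For any $v$ with $|v|\le L$, the two records of $\hat o$ under $p$ and $v$ are generated by one state of $\Sigma$, which must be $o_0$. By Lemma 2.1(a), $\hat o$ is indistinguishable from $o_0$. All of $C$ is reachable from $o_0$, so every state of $C$ is indistinguishable from a state of $\widehat\Sigma$.

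Some state $\hat x$ of $\widehat\Sigma$ agrees with $x_*$ on $V_1\cup V_2$. Let $|v|\le L$, and take $i=1$ or $i=2$ according as $v$ has type I or type II. The records of $\hat x$ on $V_i\cup\{v\}$ are generated by one state of $\Sigma$. That state agrees with $x_*$ on $V_i$, and therefore on $v$. So $\hat x$ agrees with $x_*$ on every such $v$ and is indistinguishable from it.

By Lemma 2.1(b), $\widehat\Sigma$ is equivalent to $\Sigma$. This proves (ii) and (iii). ∎

Combining the two subsections gives the main result.

**Theorem 3.6.** Under Assumption 1, for $m\ge2$, $l\ge1$ and $2\le r\le N=2^n$,
$$N^{-c}\,2^{N-r}\le T(n,r)\le N(r+2)\,2^{N-r},$$
$$N^{-c}\,2^{\max(N-2r,0)}\le T_{\rm obs}(n,r)\le16Nr^2\,2^{\max(N-2r,0)}.$$

*Proof.* The upper bounds follow from Theorem 3.3. Each lower bound is trivial if its left side is less than 1. Otherwise it follows from Theorem 3.5(ii) and (iv), with $\theta=1$ for $T$ and $\theta=2$ for $T_{\rm obs}$. ∎

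**Example 1.** The mechanism is already visible with $n=4$, $m=2$ and $r=2$. Replace the counter by three cycles of lengths 2, 3 and 5, with one state of $S$ on each. Let $F=[F_e\ F_p\ F_a\ F_b]$, where
$$\begin{aligned}
F_e&=\delta_{16}[1\ 2\ 16\ 4\ 16\ 6\ 16\ 16\ 9\ 16\ 16\ 16\ 16\ 2\ 14\ 15],\\
F_p&=\delta_{16}[3\ 16\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3],\\
F_a&=\delta_{16}[3\ 3\ 3\ 5\ 4\ 7\ 8\ 6\ 10\ 11\ 12\ 13\ 9\ 4\ 6\ 9],\\
F_b&=\delta_{16}[3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 3\ 4\ 6\ 9].
\end{aligned}$$
The output is 1 exactly at states 14, 15 and 16. States 1, 2 and 3 are $x_*$, $o_0$ and $z$, and $S=\{4,6,9\}$. The shortest return word for $S$ is $a^{30}$.

As in Steps 3 and 4, any two records of $x_*$ of length at most 30 are also generated by a single other state. The words $ep$ and $a^{30}e$ separate $x_*$ from all other states. With three portions, the much shorter words $ep$, $a^6e$ and $a^5e$ do the same.

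**Remark 1.** The lower bounds are unaffected by feedback or by the number of samples. However the inputs are chosen, every group of $r$ records of length at most $2^E$ observed on $\Sigma$ could have come from $\Sigma'$. The bounds do rely on the absence of information about how the samples are distributed over the states. The upper bounds concern record length only, and do not bound the number of samples.

**Remark 2.** The failure of controllability in Theorem 3.5 cannot be avoided, by a classical argument. An O1-observable BCN has a record $(w,Y)$ of length at most $N^2$ that determines its final state $q$ [10]. Suppose another network has the same single records up to length $N^2+2N$, and let its state $\hat q$ generate $(w,Y)$. Then $\hat qw$ is indistinguishable from $q$. If the first network is controllable, Lemma 2.1(b) makes the two equivalent. So one state outside a controllable subnetwork is enough to raise the length from polynomial to exponential in $N$.

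Table 1 compares the bounds. Its last two rows assume $m\ge2$.

| Result | Portions | Condition | Record length |
|---|---|---|---|
| [14], Case 4 | $(2^m+1)N(N-1)/2$ | O1-observable, separating words known | at most $N$ |
| Remark 2, after [10] | 1 | controllable and O1-observable | at most $N^2+2N$ |
| Subset construction | any $r$ | identifiable | at most $N2^N$ |
| Theorem 3.6 | $2\le r\le N$ | identifiable | worst case $2^{N-r+O(n)}$ |
| Theorem 3.6 | $2\le r\le N$ | identifiable among O1-observable BCNs | worst case $2^{\max(N-2r,0)+O(n)}$ |

*Table 1. Portions per sample and record length.*

## 4. Conclusions

For complete data without frequencies, $m\ge2$ and $2\le r\le N$, we have determined the worst-case record length for identification up to a factor polynomial in $N$. This shows how far the number of portions in [14] can be reduced. Even when only networks that remain identifiable are counted, the worst-case length is polynomial in $N$ exactly when $r\ge N-O(n)$. With prior knowledge of O1-observability, the condition becomes $r\ge N/2-O(n)$.

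Two cases remain open. (1) For $r=1$, Theorem 3.3(a) holds, but our proof of identifiability needs a second portion. (2) For $m=1$, both upper bounds hold, but our construction needs four input values. We do not know whether the same exponents occur in these cases.

## Appendix A. Proof of Lemma 3.4

For a binary string $\xi$, take the shortest prefix ending in $010$ or $011$, or the whole string if there is none. Let $\sigma(\xi)$ be obtained by moving the last symbol of this prefix to the front. Ruskey and Williams [12] proved that $\sigma$ permutes the strings with given numbers of zeros and ones in a single cycle. We simulate $\sigma$ on the $\binom{2t}{t}$ strings with $t$ zeros and $t$ ones. We first use 32 partially defined letters and then reduce to two.

Let $M=2t+1$, and let $h$ be the least power of two with $2^h>t(2t+3)$. Then $h=O(\log t)$. Since $M$ is odd, there is $\gamma$ with $\gamma h\equiv1\pmod M$.

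A letter is a triple $(\kappa,\alpha,\alpha')$, where $\alpha,\alpha'\in\{0,1\}$ and $\kappa$ is one of the eight commands
$$\mathrm{idle},\quad \mathrm{close},\quad \mathrm{open}_\beta,\quad \mathrm{keep}_\beta,\quad \mathrm{swap}_\beta\qquad(\beta\in\{0,1\}).$$
A *block* is a word of $h$ letters in which the first command, and only that one, differs from idle. Its bits $\alpha$ spell a number $I$ and its bits $\alpha'$ spell a number $J$, least significant bit first. The letters act on three disjoint components.

**The ring** has state set $\mathbb Z_M\cup\{\star\}$. A letter acts in three stages.

1. The command $\mathrm{open}_0$ is undefined at $\star$. The commands $\mathrm{keep}_0$ and $\mathrm{swap}_0$ are undefined at $0$.
2. A swap command exchanges $\star$ and $0$.
3. Every letter sends $i\in\mathbb Z_M$ to $i-\gamma$ and fixes $\star$.

A block therefore rotates the ring by $-1$. A string $\xi_1\cdots\xi_{2t}$ is stored as the set $R(\xi)$ consisting of $\star$ if $\xi_1=1$, and of the states $j-1$ with $2\le j\le2t$ and $\xi_j=1$.

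**The queue** has states $(i,\varepsilon)$ with $0\le i<h$ and $\varepsilon\in\{0,1\}$. The letter $(\kappa,\alpha,\alpha')$ sends $(i,\varepsilon)$ to $(i-1,\varepsilon)$ for $i\ge1$. It sends $(0,\alpha)$ to $(h-1,\alpha')$ and is undefined at $(0,1-\alpha)$.

A number $\nu=\sum_{i<h}\nu_i2^i$ is stored as $Q(\nu)=\{(i,\nu_i):0\le i<h\}$. A block is defined on all of $Q(\nu)$ exactly when $I=\nu$, and it then maps $Q(\nu)$ onto $Q(J)$.

**The controller** checks the form of the word. A block whose command has subscript $\beta$ is *legal* if $J=I+t+1+\beta$. A close block is legal if $I=t(2t+3)$ and $J=0$. A *pass* is a sequence of legal blocks with commands
$$\mathrm{open}_{\beta_1},\ \kappa_2,\dots,\kappa_s,\ \mathrm{close}\qquad(s\ge1),$$
where $\kappa_j=\mathrm{keep}_{\beta_j}$ if $\beta_1\cdots\beta_{j-2}$ contains $01$, and $\kappa_j=\mathrm{swap}_{\beta_j}$ otherwise.

These conditions can be checked letter by letter. It suffices to remember the position in the block, the current command, the carry of the addition, the last two bits $\beta_j$, whether $01$ has occurred, and whether a pass is in progress. This gives a partial automaton with $O(h)$ states. It has a state $q_0$ such that $q_0u=q_0$ exactly when $u$ is a concatenation of passes.

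**The effect of a pass.** Let $\xi$ have $t$ zeros and $t$ ones, and suppose that a pass is defined on all of $R(\xi)\cup Q(0)$. Let $\beta_1\cdots\beta_s$ have $s_0$ zeros and $s_1$ ones. The queue forces
$$s_0(t+1)+s_1(t+2)=t(2t+3).$$
Hence $s_0=t+\lambda(t+2)$ and $s_1=t-\lambda(t+1)$ for an integer $\lambda$. Nonnegativity gives $\lambda=0$, so the pass has exactly $M$ blocks.

The first block tests $\star$. For $2\le j\le2t$, block $j$ finds at position $0$ the original content of position $j-1$, which no earlier command has touched. Thus $\beta_j=0$ forces $\xi_j=0$ for every $j$. Both strings have $t$ zeros, so $\beta=\xi$.

The swaps therefore occur exactly in blocks $2,\dots,\ell$, where $\ell$ is the length of the prefix in the definition of $\sigma(\xi)$. They put $\xi_{j-1}$ in the place of $\xi_j$ for $2\le j\le\ell$, and leave $\xi_\ell$ at $\star$. After $M$ blocks the ring has made a full turn. So the pass maps $R(\xi)\cup Q(0)$ onto $R(\sigma(\xi))\cup Q(0)$.

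Conversely, such a pass exists for every $\xi$. Take $\beta=\xi$, and let $I$ and $J$ be the successive partial sums, all of which are less than $2^h$.

**Return words.** Fix a string $\xi$ with $t$ zeros and $t$ ones, and put
$$S_1=R(\xi)\cup Q(0),\qquad S_2=\{q_0\},\qquad S=S_1\cup S_2.$$
A nonempty word that is defined on $S$ and maps it into $S$ must be a concatenation of passes. Since $\sigma$ is a single cycle and all sets $R(\cdot)$ have $t$ elements, the number of passes is a multiple of $\binom{2t}{t}$. Such words exist, and each has length at least $hM\binom{2t}{t}\ge4^t$.

Separately, $S_1$ is mapped onto itself by $(\mathrm{idle},0,0)^M$, and $S_2$ by any pass of two blocks.

**Two letters.** We use the standard unary coding of letters (compare [6]), applied only where it is needed. Number the letters $0,\dots,31$, giving $(\mathrm{idle},0,0)$ the number $0$. Call the nonzero elements of $\mathbb Z_M$ *plain*. All letters act alike on plain states, and there are only $O(h)$ other states.

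Add a state $z$ fixed by $a$ and $b$. On plain states, let $a$ subtract $\gamma$ and let $b$ act as the identity. For each other state $q$ of the three components, put $q^{(0)}=q$, add copies $q^{(1)},\dots,q^{(31)}$, and define
$$q^{(i)}b=q^{(i+1)}\quad(i<31),\qquad q^{(31)}b=z.$$
Let $q^{(i)}a$ be the image of $q$ under letter number $i$, or $z$ if that image is undefined. Then $b^ia$ acts on the original states as letter $i$, and there are $2t+O(h)$ states in total.

A word that returns $q_0$ to $S$ can neither contain $b^{32}$ nor end in $b$. It is therefore the code of a word over the 32 letters, and (C3) follows. The return words found for $S_1$ and $S_2$ become $a^M$ and a word of length at most $64h$.

**Reduction.** Let $\Gamma$ consist of $z$, the ring state $0$, and the members of $S$ outside $\mathbb Z_M$. Then $|\Gamma|\le h+4$. Powers of $a$ take $0$ to every element of $\mathbb Z_M$, so all of $S$ is reachable from $\Gamma$. Delete the states that are not reachable from $\Gamma$.

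Finally, merge $q$ and $q'$ whenever $qu\in S\Leftrightarrow q'u\in S$ for all words $u$ over $\{a,b\}$. This relation is preserved by $a$ and $b$, and $S$ is a union of its classes. So the return words for $S$, $S_1$ and $S_2$ are unchanged, and the quotient $P$ satisfies (C2) and (C3). Since $h=O(\log t)$, it also satisfies (C1) and (C4) for a suitable absolute constant $c_0$. ∎

## References

[1] A. Brace and D. E. Daykin, *A finite set covering theorem*, Bull. Austral. Math. Soc., 5 (1971), pp. 197–202.

[2] J. Cai and R. Frongillo, *Computational complexity of problems for deterministic presentations of sofic shifts*, arXiv:2112.03484.

[3] D. Cheng, H. Qi, and Z. Li, *Analysis and Control of Boolean Networks: A Semi-tensor Product Approach*, Springer, 2011.

[4] D. Cheng and Y. Zhao, *Identification of Boolean control networks*, Automatica, 47 (2011), pp. 702–710.

[5] M. de Bondt, *Subset synchronization of DFAs and PFAs, and some other results*, arXiv:1807.04661.

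[6] M. de Bondt, H. Don, and H. Zantema, *Lower bounds for synchronizing word lengths in partial automata*, arXiv:1801.10436.

[7] G. Disarò and M. E. Valcher, *Data-based control of logical networks*, arXiv:2505.11667.

[8] I. S. Grunskii, *Indistinguishability of finite automata by multiple experiments*, Dokl. Akad. Nauk SSSR, 290 (1986), pp. 531–533 (in Russian).

[9] S. A. Kauffman, *Metabolic stability and epigenesis in randomly constructed genetic nets*, J. Theoret. Biol., 22 (1969), pp. 437–467.

[10] E. F. Moore, *Gedanken-experiments on sequential machines*, in Automata Studies, Princeton University Press, 1956, pp. 129–153.

[11] P. Panteleev, *Preset distinguishing sequences and diameter of transformation semigroups*, arXiv:1412.0034.

[12] F. Ruskey and A. Williams, *The coolest way to generate combinations*, Discrete Math., 309 (2009), pp. 5305–5320.

[13] A. Ryzhikov, *Careful synchronisation and the diameter of transformation semigroups with few generators*, arXiv:2506.13962.

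[14] B. Wang, J.-e. Feng, and D. Cheng, *On identification of Boolean control networks*, arXiv preprint, April 2021.

[15] G. Wu, L. Dai, Z. Liu, T. Chen, and J. Pang, *Online observability of Boolean control networks*, arXiv:1903.07462.
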